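# Can Rollout Weights Remove the Optimizer's Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract |** Random rollout truncation with inverse-probability weighting (IPW) makes on-policy distillation cheaper and keeps its gradient unbiased. However, Adam and Muon are nonlinear, so an unbiased gradient with skewed noise can make them stop at the wrong parameters. We show that loss weights can remove this bias exactly. Our method, signed IPW, multiplies each rollout's loss by a random number that is usually close to one and occasionally large and negative, and adds band-limited noise to the gradient. It generates no extra tokens and needs one backward pass. For bounded token gradients, we prove that the mean update of unmodified Adam is exactly a positive diagonal matrix times the true gradient, at every batch size $B$. When this gradient comes from a smooth objective, Adam then converges with no error floor, which can fail even with complete rollouts. A smoothed Muon has the same properties without added noise. The correction adds variance $O(B^{2/3})$ to a gradient sum whose variance has order $B$. We prove that this exponent is optimal among rules that do not inspect the gradients. Among rules that treat rollouts independently, our constant is also optimal and negative weights are necessary.

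## 1. Introduction

On-policy distillation (OPD) trains a student on teacher feedback about its own rollouts, and generating those rollouts dominates the cost. Zhang et al. (2026) propose STOPD, which stops each rollout at a random block boundary and reweights the retained tokens. They prove that the expected gradient sum is unchanged and bound the one-step update error of SGD, Adam, and Muon. These bounds control the size of the error but allow it to point the same way at every step. This does happen. IPW gives large weights to rarely observed tokens, the optimizer damps large inputs, and part of the correction is lost. We therefore ask: *can the rollout weights be chosen so that the optimizer's update, and not only its input, vanishes on average exactly where the true gradient does?*

Completing every rollout does not achieve this. At fixed hyperparameters, Adam can converge to the wrong point under skewed sampling noise (Reddi et al., 2018), and the sharpest guarantee we know leaves an error of order $1/B$ (Dereich et al., 2025). Existing remedies change the optimizer, tie its hyperparameters or added noise to the training horizon, or require per-example gradients.

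We introduce signed IPW, which changes only the gradient estimator. Ordinary IPW fixes the mean of each weight. We also prescribe the odd part of the weight's distribution, making it an exact differentiation formula for band-limited functions. Each rollout then enters the mean update linearly, although the optimizer is nonlinear.

We show that the mean update is a positive definite matrix times the true gradient, and deduce convergence at a fixed batch size. We then determine the cost of this property. With max length $L$ and token gradients bounded by $H$, the least worst-case variance that must be added to a coordinate, when rollouts are treated independently, is
$$
(3+o(1))\,H^2\left(\tfrac{\pi}{2}B\tau\right)^{2/3},
$$
where $\tau\in[L^3,6L^3]$ is the third moment of STOPD's weighted token count. Our results are theoretical, and we report no experiments.

## 2. Related Work

**Rollout truncation.** Survival weighting of truncated sums is classical (Glasserman and Staum, 2003; McLeish, 2011; Beatson and Adams, 2019). Sang et al. (2026), Hwang and Kim (2026), and Zhang et al. (2026) apply it to language-model rollouts. Their unbiasedness results concern the gradient before it reaches the optimizer.

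**Optimizer bias.** The closest work is Dereich et al. (2025). For quadratic problems with two-point data, they prove that Adam finds the minimizer at every batch size if and only if the data are symmetric. Clipping has a similar bias (Koloskova et al., 2023). AMSGrad (Reddi et al., 2018), error feedback (Karimireddy et al., 2019), StoSignSGD (Yu et al., 2026), and the corrections of Nayak et al. (2026) alter the update rule. Chen et al. (2020) make sign methods converge by adding noise whose variance grows with the horizon. Rounding each example's gradient to three levels, as in Wen et al. (2017), gives symmetry at stationary points, but needs per-example gradients and adds variance of order $B$. We obtain exact symmetry from skewed data with variance $O(B^{2/3})$, independently of the horizon.

**Random weights and band-limited functions.** Our multiplier is a variant of the Riesz–Boas derivative formula (Boas, 1954), with two extra nodes that make it concentrate near one. Related formulas serve as quantum parameter-shift rules (Theis, 2023). Weights with prescribed moments appear in the wild bootstrap (Mammen, 1993) and in zeroth-order optimization (Polyak and Tsybakov, 1990). Our noise density and its extremal property are due to Bohman (1960), and the replacement argument is Lindeberg's.

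## 3. Signed Inverse-Probability Weighting

Section 3.1 gives the training procedure, Section 3.2 studies the mean update, and Section 3.3 determines the variance cost.

### 3.1. Training Procedure

At fixed parameters, a batch consists of $B$ i.i.d. complete rollouts with lengths $1\le T_i\le L$ and token gradients $h_{i,t}\in\mathbb R^d$. The true gradient is $\mu=\mathbb E\sum_{t\le T_i}h_{i,t}$. We assume $\|h_{i,t}\|\le H$ in a norm specified for each optimizer.

Let $L=mK$, where $K$ is the block width. STOPD draws independent cutoffs $S_i$ uniformly from $\{K,2K,\dots,L\}$ and generates $M_i=\min(T_i,S_i)$ tokens. As in Zhang et al. (2026), the cutoffs are independent of the complete rollouts and leave the retained tokens and their gradients unchanged. With $p_t=\mathbb P(S_i\ge t)$, define
$$
X_i=\sum_{t\le M_i}\frac{h_{i,t}}{p_t},\qquad
\widehat T_i=\sum_{t\le M_i}\frac1{p_t},\qquad
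\widehat G=\sum_{i=1}^BX_i,\qquad
U=\sum_{t\le L}\frac1{p_t}. \tag{1}
$$
Then $\mathbb EX_i=\mu$, $\|X_i\|\le H\widehat T_i$, and $1\le\widehat T_i\le U$. The case $K=L$ is Vanilla OPD, which completes every rollout.

For $0<a\le1/3$, put $u=1+a^2$ and $z_j=(2j+1)\pi/(2a)$ for $j\ge0$. The multiplier law $\mathsf W_a$ is
$$
\mathbb P(W=u)=\frac1{u\cos(au)},\qquad
\mathbb P\big(W=(-1)^{j+1}z_j\big)=\frac{2u^2}{az_j^2(z_j^2-u^2)}, \tag{2}
$$
with the remaining mass at zero. It has mean one and variance at most $a+3a^2$. Its main correction is the value $-\pi/(2a)$, taken with probability about $a^3/3$. The added noise uses the density
$$
\kappa(y)=\frac{4\pi\cos^2(y/2)}{(\pi^2-y^2)^2}. \tag{3}
$$
Fix $0<\omega\le1/(3U)$ and write $\Omega=\omega/H$.

> **Algorithm 1.** One step of signed IPW, with changes from STOPD in bold.
>
> 1. Sample $B$ prompts and their cutoffs, generate, and obtain teacher feedback.
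> 2. Weight each retained token's loss by $1/p_t$ and compute $\widehat T_i$.
> 3. **Multiply rollout $i$'s loss by an independent draw $W_i\sim\mathsf W_{a_i}$, where $a_i=\omega\widehat T_i$.**
> 4. Backpropagate once, holding all weights constant.
> 5. **Draw $\xi$ so that the coordinates of $\Omega\xi$ are i.i.d. with density $\kappa$.**
> 6. Pass $Y=\sum_iW_iX_i+\xi$ to the optimizer.

We use a constant normalizer, which only rescales Adam's stabilizer, and take it to be one. STOPD's lagged token count depends on the preceding batch and would break the independence used below.

### 3.2. Direction Preservation and Convergence

We write updates as $\theta_{k+1}=\theta_k-\eta\Delta_k$, without weight decay. The *mean update* is $\mathbb E\Delta_k$ when the optimizer starts from zero state and receives $k$ independent inputs drawn at the same parameters.

**Bias of IPW.** Truncation can create a bias where none existed. Proposition D.1 gives an instance in which Vanilla's gradient is deterministic and positive, of order $1/B$ per token. Under STOPD, Adam's expected step from a fixed state has the wrong sign.

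**Preservation.** Suppose that $\Phi$ is odd and that $z\mapsto\Phi(R+zX_i)$ has frequencies at most $a_i$. The multiplier then differentiates it exactly:
$$
\tfrac12\,\mathbb E_W\big[\Phi(R+W_iX_i)-\Phi(R-W_iX_i)\big]=D\Phi(R)X_i.
$$
The right side is linear in $X_i$, so its expectation depends on that rollout only through $\mu$. Averaging over $\xi$ removes the high frequencies of Adam's update. Flipping the rollouts' signs one at a time then gives
$$
\boxed{\mathbb E\Delta_k=P_k\,\mu,\qquad P_k\succeq\lambda I,\quad\lambda>0.} \tag{4}
$$
The mean update therefore vanishes if and only if $\mu=0$, and otherwise has positive inner product with $\mu$.

**Optimizer updates.** Theorem A.4 covers three cases.

- For Adam, Eq. (4) holds with diagonal $P_k$ when $H$ bounds each coordinate.
- For Muon with its singular-value map smoothed at scale $H/\omega$, Eq. (4) holds with $\xi=0$ when $H$ bounds the operator norm.
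- When $H$ bounds the $\ell_1$ norm, the whole vector $Y$ is symmetric at $\mu=0$. Every odd optimizer then has zero mean update there, including Newton–Schulz Muon and global clipping followed by Adam.

**Convergence.** Suppose that $\mu=\nabla\mathcal J$ for an objective bounded below. Under Lipschitz conditions, Theorem B.1 shows that Adam and smoothed Muon satisfy
$$
\frac1n\sum_{k=1}^n\mathbb E\|\nabla\mathcal J(\theta_k)\|^2=O\!\left(\frac{\log n}{\sqrt n}\right). \tag{5}
$$
The batch size, momentum parameters, and noise level stay fixed as $n$ grows.

**Omitting the noise.** The multipliers do not require knowing $H$. With $\xi=0$ and Adam's second moment proportional to $B$, Proposition D.2 bounds the one-step bias by $O(B^{-1/2}e^{-c\omega\sqrt B})$ for some $c>0$, once $\omega\sqrt B\ge1$. STOPD's bias in the same units can have order $B^{-1/2}$.

### 3.3. Variance Cost

Given the rollouts and cutoffs, $Y$ has mean $\widehat G$. The added variance is therefore $\mathbb E\|Y-\widehat G\|^2$. The multipliers contribute at most $2\omega U\sum_i\mathbb E\|X_i\|^2$ in any dimension, and the noise contributes $\pi^2H^2/\omega^2$ per coordinate.

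Let $\tau=\mathbb E\widehat T_i^3$ for a rollout of length $L$. For large $B$, the choice $\omega=(2\pi^2/(B\tau))^{1/3}$ gives, in each coordinate,
$$
\mathbb E(Y-\widehat G)^2\le(3+o(1))\,H^2\left(\tfrac\pi2B\tau\right)^{2/3}. \tag{6}
$$
Whenever STOPD's gradient has nonzero variance, the relative increase is thus $O(B^{-1/3})$.

Theorem C.1 gives the converse. Consider any rule that reweights tokens and adds noise without inspecting the gradients, and that makes Adam's expected step vanish at $\mu=0$ from every state with zero first moment. If it treats rollouts and noise independently, it cannot improve the constant in Eq. (6). If it is also unbiased, it must use both negative weights and added noise. Arbitrary dependence can gain at most a factor $(2\pi)^{2/3}<3.41$.

## 4. Discussion

**Other training settings.** Taking $L=K=1$ gives the same results for ordinary minibatch training with bounded per-example gradients. For stop-gradient OPD, Eq. (4) holds as stated, but $\mu=\nabla\mathcal J$ is an additional assumption. That assumption holds for supervised fine-tuning and offline distillation. It also holds for the sequence-level reverse KL, if $h_t$ is the student–teacher log-ratio at token $t$ times the sum of the student's scores through $t$.

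**Moderate batches.** The preservation results are exact at every $B$, but the small cost is asymptotic. At $B=256$ and $m=128$, the constraint on $\omega$ forces noise of standard deviation about $51HL$, against at most $23HL$ for $\widehat G$. The version without added noise is the natural one to test at that scale.

**Remaining cases.** For unsmoothed Muon, our exact result uses an $\ell_1$ bound and so depends on dimension. We also do not determine the optimal constant for dependent weights.

## 5. Conclusion

Unbiased rollout weights do not make Adam or Muon unbiased, and neither does completing the rollouts. Signed IPW makes the mean update of Adam and smoothed Muon an exactly preconditioned true gradient while keeping STOPD's token savings. For Adam, its variance cost is asymptotically negligible and has the optimal order.

## References

- Beatson, A. and Adams, R. P. (2019). Efficient optimization of loops and limits with randomized telescoping sums. *ICML*.
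- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Arkiv för Matematik* 4.
- Chen, X., Chen, T., Sun, H., Wu, Z. S., and Hong, M. (2020). Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. arXiv:1906.01736.
- Dereich, S., Do, T., Jentzen, A., and von Wurstemberger, P. (2025). Adam symmetry theorem. arXiv:2511.06675.
- Glasserman, P. and Staum, J. (2003). Resource allocation among simulation time steps. *Operations Research* 51(6).
- Hwang, D. H. and Kim, K.-E. (2026). PS-PPO: Prefix-sampling PPO for critic-free RLHF. arXiv:2606.29758.
- Karimireddy, S. P., Rebjock, Q., Stich, S., and Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Koloskova, A., Hendrikx, H., and Stich, S. (2023). Revisiting gradient clipping. *ICML*.
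- Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics* 21.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17.
- Nayak, N. et al. (2026). Correcting stochastic update bias in preconditioned language model optimizers. arXiv:2605.20756.
- Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission* 26.
- Reddi, S. J., Kale, S., and Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Sang, H., Xu, Y., Zhou, Z., He, R., and Wang, Z. (2026). Not all tokens are needed. arXiv:2603.06619.
- Theis, D. O. (2023). "Proper" shift rules for derivatives of perturbed-parametric quantum evolutions. *Quantum* 7.
- Wen, W. et al. (2017). TernGrad. *NeurIPS*.
- Yu, D., Pan, R., Liu, Y., Zou, D., and Zhang, T. (2026). StoSignSGD. arXiv:2604.15416.
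- Zhang, Z. et al. (2026). Does on-policy distillation need to complete every rollout? arXiv:2610.21337.

## A. Direction Preservation

We establish the differentiation formula, extend it to a batch, and apply it to each optimizer.

### A.1. Multipliers and noise

**Lemma A.1 (Multiplier).** *For $0<a\le1/3$, Eq. (2) defines a probability law with $\mathbb EW=1$ and $\operatorname{Var}W\le a+3a^2$.*

*(a) If $\varphi$ is entire and $|\varphi(z)|\le C(1+|z|)e^{a|\operatorname{Im}z|}$, then*
$$
\tfrac12\mathbb E[\varphi(W)-\varphi(-W)]=\varphi'(0). \tag{7}
$$

*(b) If $\varphi$ is holomorphic near the strip $|\operatorname{Im}z|\le r$ and bounded by $M$ on it, the two sides of Eq. (7) differ by at most $u^2M/(r^3\sinh(ar))$.*

*Proof.* Put $\vartheta=au\le10/27$. The partial-fraction expansion of the tangent and its limit at zero give
$$
\sum_{j\ge0}\frac{2}{a(z_j^2-u^2)}=\frac{\tan\vartheta}{u},\qquad
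\sum_{j\ge0}\frac2{az_j^2}=a.
$$
The atoms in Eq. (2) therefore have total mass $(\sec\vartheta+\tan\vartheta-\vartheta)/u$ and second moment $u(\sec\vartheta+\tan\vartheta)$.

The function $(\sec\vartheta+\tan\vartheta-\vartheta-1)/\vartheta^2$ has nonnegative Taylor coefficients and is below $0.7$ at $\vartheta=0.4$. Hence $\sec\vartheta+\tan\vartheta-\vartheta\le1+0.7a^2u^2\le u$. The mass is thus at most one, and $\mathbb EW^2\le u^2(1+a)\le1+a+3a^2$.

Now integrate $\varphi$ against the even kernel
$$
\mathsf k(z)=\frac{u^2}{z^2(u^2-z^2)\cos(az)}.
$$
The residue of $\varphi\mathsf k$ at zero is $\varphi'(0)$. The residues of $\mathsf k$ at $u$ and $z_j$ are
$$
-\frac1{2u\cos(au)}\qquad\text{and}\qquad\frac{(-1)^ju^2}{az_j^2(z_j^2-u^2)},
$$
and those at $-u$ and $-z_j$ have the opposite signs. All residues of $\varphi\mathsf k$ therefore sum to $\varphi'(0)-\frac12\mathbb E[\varphi(W)-\varphi(-W)]$.

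For (a), use the centered square of half-side $n\pi/a$. On it, $|\cos(az)|\ge e^{a|\operatorname{Im}z|}/4$, so the integral is $O(n^{-2})$. Taking $\varphi(z)=z$ gives $\mathbb EW=1$.

For (b), use the rectangle with sides $\operatorname{Re}z=\pm n\pi/a$ and $\operatorname{Im}z=\pm r$. The vertical contributions tend to zero. On the horizontal sides, $|\cos(az)|\ge\sinh(ar)$ and $|u^2-z^2|\ge r^2$, while $\int|z|^{-2}|dz|\le\pi/r$ on each. Dividing by $2\pi$ gives the bound. ∎

**Lemma A.2 (Noise; Bohman, 1960).**

*(a) The function $\kappa$ is an even density with variance $\pi^2$, and its characteristic function vanishes outside $[-1,1]$. If $\Omega\xi$ has density $\kappa$ and $F$ is bounded and measurable, then $\bar F(y)=\mathbb EF(y+\xi)$ extends to an entire function with $|\bar F(z)|\le\|F\|_\infty e^{\Omega|\operatorname{Im}z|}$.*

*(b) Any random variable whose characteristic function vanishes outside $[-\Omega,\Omega]$ has second moment at least $\pi^2/\Omega^2$.*

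*Proof.* Rescale to $\Omega=1$. Let $g(s)=\sqrt2\cos(\pi s)$ on $[-\frac12,\frac12]$ and zero elsewhere. Then $\kappa=\widehat g^{\,2}/(2\pi)$, where $\widehat g(z)=\int g(s)e^{isz}ds$. Its characteristic function is $g*g$. Plancherel's theorem gives mass $\int g^2=1$, variance $\int g'^2=\pi^2$, and
$$
\int|\kappa(x+iy)|\,dx=\int g(s)^2e^{-2sy}\,ds\le e^{|y|}.
$$
Writing $\bar F(z)=\int F(x)\kappa(x-z)\,dx$ proves (a).

For (b), assume the second moment is finite, and let $\psi$ be the characteristic function. The variable has a bounded density $\varrho$. The integrable function $v(y)=(y^2-\pi^2)\varrho(y)$ has Fourier transform $-\psi''-\pi^2\psi$, which vanishes at every nonzero integer. Thus $\sum_{j\in\mathbb Z}v(y+2\pi j)=\frac1{2\pi}\int v$ for almost every $y$. For $0<y<\pi$, all terms with $j\ne0$ are nonnegative, and $v(y)\to0$ as $y\uparrow\pi$. Hence $\int v\ge0$. ∎

### A.2. From one rollout to a batch

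**Lemma A.3 (Replacement).** *Let $(X_i,a_i,W_i)$, $1\le i\le N$, be independent triples, with $X_i$ bounded and $W_i\sim\mathsf W_{a_i}$ given $(X_i,a_i)$. Put*
$$
R_i=\sum_{l<i}W_lX_l-\sum_{l>i}W_lX_l.
$$
*If $\Phi$ is odd and bounded, with bounded derivative, then*
$$
\mathbb E\Phi\Big(\sum_iW_iX_i\Big)=\sum_i\tfrac12\,\mathbb E\big[\Phi(R_i+W_iX_i)-\Phi(R_i-W_iX_i)\big]. \tag{8}
$$
*If every coordinate of $z\mapsto\Phi(R_i+zX_i)$ almost surely satisfies the hypothesis of Lemma A.1(a) with $a=a_i$, this equals $\sum_i\mathbb E[D\Phi(R_i)]\,\mathbb EX_i$.*

*Proof.* We have $R_i+W_iX_i=R_{i+1}-W_{i+1}X_{i+1}$, so the differences telescope to $\Phi(\sum_i W_iX_i)-\Phi(-\sum_i W_iX_i)$. Oddness gives Eq. (8). Conditional on $(R_i,X_i,a_i)$, Eq. (7) turns the $i$th term into $D\Phi(R_i)X_i$. Finally, $R_i$ is independent of $X_i$. ∎

### A.3. Optimizer updates

For $0\le\beta_1<1$, $0<\beta_2<1$, and $\epsilon>0$, Adam's update is, coordinatewise,
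$$
\Delta_k=\frac{\sum_{l\le k}\alpha_lY_l}{\sqrt{\sum_{l\le k}\nu_lY_l^2}+\epsilon},\qquad
\alpha_l=\frac{(1-\beta_1)\beta_1^{k-l}}{1-\beta_1^k},\quad
\nu_l=\frac{(1-\beta_2)\beta_2^{k-l}}{1-\beta_2^k}. \tag{9}
$$
Both sets of coefficients sum to one.

For a matrix parameter, *smoothed Muon* uses $\Delta_k=\Phi_f(\sum_{l\le k}\alpha_lY_l)$. Here the Nesterov coefficients, for $0\le\beta<1$, are $\alpha_k=1-\beta^2$ and $\alpha_l=(1-\beta)\beta^{k-l+1}$ for $l<k$. The map $\Phi_f$ replaces each singular value $s$ by
$$
f(s)=2\int_0^{\Omega s}\kappa_0(y)\,dy,\qquad
\kappa_0(y)=\tfrac12\left\{\kappa(y-\tfrac\pi2)+\kappa(y+\tfrac\pi2)\right\}.
$$
The two translates have no common zero, so $f'>0$. Also $1-f(s)=O((\Omega s)^{-3})$ as $s\to\infty$, so $\Phi_f$ approaches the polar factor used by idealized Muon.

**Theorem A.4 (Direction preservation).** *Let $B\ge1$, and let $Y_1,\dots,Y_k$ be independent outputs of Algorithm 1 at fixed parameters.*

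*(i) If $\|h_{i,t}\|_\infty\le H$, then Adam satisfies Eq. (4) with diagonal $P_k$.*

*(ii) If $\|h_{i,t}\|_{\rm op}\le H$ and $\xi=0$, then smoothed Muon satisfies Eq. (4) with symmetric $P_k$.*

*(iii) If $\|h_{i,t}\|_1\le H$ and $\mu=0$, then $Y$ and $-Y$ have the same law. Every integrable odd function of $(Y_1,\dots,Y_k)$ therefore has mean zero.*

*In (i) and (ii), $\lambda$ depends on neither $k$ nor the rollout distribution.*

*Proof.* (i) Work in one coordinate. Fix $l$ and condition on the other inputs. The $l$th term of Eq. (9) is $\alpha_lF(Y_l)$, where
$$
F(y)=\frac{y}{\sqrt{c+\nu_ly^2}+\epsilon},\qquad c=\sum_{l'\ne l}\nu_{l'}Y_{l'}^2.
$$
This function is odd and bounded, and differentiation gives
$$
\frac{\epsilon}{2(c+\nu_ly^2+\epsilon^2)}\le F'(y)\le\frac1\epsilon.
$$
Since $\Omega|X_i|\le\omega\widehat T_i=a_i$, Lemma A.2(a) shows that Lemma A.3 applies to $\bar F$. Therefore
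$$
\mathbb E[F(Y_l)\mid c]=\mu\sum_{i=1}^B\mathbb E[F'(R_i+\xi)\mid c].
$$
By Minkowski's inequality and $\mathbb EW_i^2\le2$, the variables $R_i+\xi$ and $Y_{l'}$ have second moments at most $\sigma^2=2(BHU)^2+\pi^2/\Omega^2$. Jensen's inequality gives $\mathbb EF'(R_i+\xi)\ge\epsilon/(2\sigma^2+2\epsilon^2)$. Summing over $l$ proves the claim with $\lambda=B\epsilon/(2\sigma^2+2\epsilon^2)$.

(ii) Let $\mathcal D(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$. Since $f$ is odd, $\mathcal D(\Phi_f(x))=f(\mathcal D(x))$. The characteristic function $\psi_0$ of $\kappa_0$ vanishes outside $[-1,1]$, so Fourier inversion gives
$$
f(s)=\frac2\pi\int_0^\Omega\psi_0(\zeta/\Omega)\frac{\sin(\zeta s)}{\zeta}\,d\zeta.
$$
For $A=A_1+iA_2$ with $A_1,A_2$ real symmetric and $\zeta>0$, we have $\|e^{\pm i\zeta A}\|_{\rm op}\le e^{\zeta\|A_2\|_{\rm op}}$. Thus $\|\sin(\zeta A)/\zeta\|_{\rm op}\le\|A\|_{\rm op}e^{\zeta\|A_2\|_{\rm op}}$. It follows that $z\mapsto\Phi_f(R+zX)$ extends to an entire function bounded by
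$$
C(1+|z|)\,e^{\Omega\|X\|_{\rm op}|\operatorname{Im}z|}.
$$

The Daleckii–Krein formula (Bhatia, 1997, Theorem V.3.3) states that, in an eigenbasis of a symmetric matrix, the derivative of $f$ multiplies entries by the divided differences of $f$ at the eigenvalues. Applied to $\mathcal D(R)$, it shows that $D\Phi_f(R)$ is symmetric for the Frobenius inner product and that
$$
\Big(\min_{|s|\le\|R\|_{\rm op}}f'(s)\Big)I\preceq D\Phi_f(R)\preceq\|f'\|_\infty I.
$$
Because $0\le\alpha_l\le1$, Lemma A.3 applies to the $kB$ vectors $\alpha_lX_{l,i}$. It gives $P_k=\sum_{l,i}\alpha_l\,\mathbb E D\Phi_f(R_{l,i})$. Since $\sum_l\alpha_l\le1$, we have $\mathbb E\|R_{l,i}\|_{\rm op}\le2BHU$. Markov's inequality then allows
$$
\lambda=\tfrac12B(1-\beta^2)\min_{|s|\le4BHU}f'(s).
$$

(iii) For $\zeta\in\mathbb R^d$, independence and the symmetry of $\xi$ give
$$
\mathbb E\sin\langle\zeta,Y\rangle=\mathbb E\cos\langle\zeta,\xi\rangle\cdot\mathbb E\sin\Big\langle\zeta,\sum_iW_iX_i\Big\rangle.
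$$
The first factor vanishes if $\|\zeta\|_\infty>\Omega$. Otherwise $|\langle\zeta,X_i\rangle|\le a_i$, and the second vanishes by Lemma A.3 with $\Phi=\sin\langle\zeta,\cdot\rangle$. The characteristic function of $Y$ is therefore real. ∎

## B. Convergence at a Fixed Batch Size

We now let the parameters move. Assume the following conditions.

1. There are finitely many prompts and complete rollouts. Their probabilities and token gradients are Lipschitz in $\theta$.
2. The gradient bound in Theorem A.4(i) or (ii) holds for every $\theta$.
3. We have $\mu=\nabla\mathcal J$, where $\mathcal J$ is bounded below.

**Theorem B.1 (No error floor).** *Under these conditions, run signed IPW for $n\ge2$ steps with $\eta=n^{-1/2}$. Then Eq. (5) holds for Adam with $\beta_1^2<\beta_2$, and for smoothed Muon with $\xi=0$.*

*Proof.* Constants $C$ may depend on everything except $k$ and $n$. The conditions make $\mu$ bounded and Lipschitz.

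First, for some $\rho\in(0,1)$, any two input sequences satisfy
$$
\|\Delta_k\|\le C,\qquad
\|\Delta_k-\Delta_k'\|\le C\sum_{l\le k}\rho^{k-l}\|Y_l-Y_l'\|. \tag{10}
$$
For Muon, this holds because $\Phi_f$ is bounded and Lipschitz. For Adam, Cauchy–Schwarz bounds each coordinate by $\Gamma$, where
$$
\sum_l\frac{\alpha_l^2}{\nu_l}\le\Gamma^2:=\frac1{(1-\beta_2)(1-\beta_1^2/\beta_2)}.
$$
Changing the numerator and then the denominator in Eq. (9) bounds the coordinate difference by $\epsilon^{-1}\sum_l(\alpha_l+\Gamma\sqrt{\nu_l})|Y_l-Y_l'|$. This gives Eq. (10) with $\rho=\sqrt{\beta_2}$.

Second, inputs drawn at $\theta$ and $\theta'$ can be coupled so that $\mathbb E\|Y-Y'\|\le C\|\theta-\theta'\|$. Couple the rollouts maximally, share the cutoffs and noise, and share the multipliers when the rollouts agree. Disagreement has probability at most $C\|\theta-\theta'\|$, and the multipliers have conditional second moment at most two.

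Let $w=\lceil\log n/\log(1/\rho)\rceil$. Fix $k>w$, put $\bar\theta=\theta_{k-w}$, and condition on the history before batch $k-w$. For $k-w\le l\le k$, successively couple $Y_l$ to an input $Y_l'$ drawn at $\bar\theta$. For $l<k-w$, draw $Y_l'$ independently at $\bar\theta$. The $Y_l'$ are conditionally i.i.d., so Theorem A.4 gives $\Delta_k'$ the conditional mean $P_k\mu(\bar\theta)$.

Within this window, $\|\theta_l-\bar\theta\|\le C\eta w$. Eq. (10) therefore gives $\mathbb E\|\Delta_k-\Delta_k'\|\le C(\eta w+\rho^w)$. Replacing $\mu(\bar\theta)$ by $\mu(\theta_k)$ costs a further $C\eta w$, so
$$
\mathbb E\langle\mu(\theta_k),\Delta_k\rangle\ge\lambda\,\mathbb E\|\mu(\theta_k)\|^2-C(\eta w+\rho^w).
$$
Smoothness gives $\mathcal J(\theta_{k+1})\le\mathcal J(\theta_k)-\eta\langle\mu(\theta_k),\Delta_k\rangle+C\eta^2$. Summing, and using boundedness for $k\le w$, bounds the left side of Eq. (5) by
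$$
C\left\{\frac1{\eta n}+\eta w+\rho^w+\frac wn\right\}=O\!\left(\frac{\log n}{\sqrt n}\right).\qquad∎
$$

## C. Optimal Variance Cost

Take $d=1$. A *weighting rule* draws STOPD's cutoffs and returns
$$
Y=\sum_i\sum_{t\le M_i}w_{i,t}h_{i,t}+\xi.
$$
Given the lengths, the cutoffs, weights, and $\xi$ have a fixed joint law with finite second moments and are independent of the gradients. The rule is *separable* if, when all lengths equal $L$, the tuples $(S_i,w_{i,\cdot})$ are i.i.d. and independent of $\xi$.

From first moment zero and second moment $q>0$, Adam's update is a positive multiple of
$$
F_c(Y)=\frac{Y}{\sqrt{c+\nu Y^2}+\epsilon},\qquad
c=\frac{\beta_2q}{1-\beta_2^k},\quad\nu=\frac{1-\beta_2}{1-\beta_2^k}. \tag{11}
$$
Fix $k$ and the hyperparameters. A rule is *faithful* if $\mathbb EF_c(Y)=0$ for all $c>0$ and all rollout distributions with $|h_{i,t}|\le H$ and $\mu=0$. Its *cost* is $\mathcal E=\sup\mathbb E(Y-\widehat G)^2$, taken over distributions with $|h_{i,t}|\le H$.

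The instances below have length $L$ and gradients determined by the prompt and position. All arise in OPD. Take two tokens, no end-of-sequence token, and a student with one shared logit $\theta$. At $\theta=0$, a teacher logit $b$ gives the reverse-KL gradient $-b/4$.

**Theorem C.1 (Optimal cost).** *Fix $L,K,H$. Then $L^3\le\tau\le6L^3$, and the following hold.*

*(i) At every $B$, an unbiased, separable, faithful rule uses negative weights and nonzero noise.*

*(ii) As $B\to\infty$, the infimum of the cost over separable faithful rules is $(3+o(1))H^2(\pi B\tau/2)^{2/3}$. Signed IPW attains this value.*

*(iii) Every faithful rule has cost at least $(3-o(1))H^2(B\tau/4)^{2/3}$.*

*Proof.* **Upper bound.** Jensen's inequality gives $\tau\ge L^3$. Using $L-s+1\le Lp_s$ twice gives
$$
\tau\le6\sum_{r\le s\le t\le L}\frac1{p_rp_s}\le6L\sum_{r\le s\le L}\frac1{p_r}\le6L^3.
$$
Signed IPW is separable, and it is faithful by Theorem A.4(iii). Shorter rollouts have smaller weighted counts, so Lemmas A.1 and A.2 give
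$$
\mathcal E\le H^2\left\{B\omega\tau(1+3\omega U)+\pi^2/\omega^2\right\}.
$$
The choice of $\omega$ in Section 3.3 yields Eq. (6).

**Faithfulness forces symmetry.** For $y>0$, write $(\sqrt y+\epsilon)^{-1}=\int_0^\infty e^{-r\epsilon}e^{-r\sqrt y}\,dr$. Each $e^{-r\sqrt y}$ is the Laplace transform of a positive density. Hence $(\sqrt y+\epsilon)^{-1}=\int_0^\infty e^{-sy}\varrho(s)\,ds$ with $\varrho>0$. Faithfulness and Fubini's theorem give
$$
\int_0^\infty e^{-sc}\varrho(s)\,\mathbb E\big[Ye^{-s\nu Y^2}\big]\,ds=0\qquad\text{for all }c>0.
$$
By uniqueness of Laplace transforms and continuity, $\mathbb E[Ye^{-sY^2}]=0$ for all $s>0$. A second application of uniqueness shows that $Y^2$ has the same distribution under the measures $|Y|\mathbf 1_{Y>0}\,d\mathbb P$ and $|Y|\mathbf 1_{Y<0}\,d\mathbb P$. Thus $Y$ is symmetric whenever $\mu=0$.

**Symmetry constrains the weights.** Let all lengths equal $L$, and let $h_{i,t}=x_i$, where the $x_i$ are i.i.d. and centered in $[-H,H]$. With $V_i=\sum_{t\le M_i}w_{i,t}$, we have $Y=\xi+\sum_iV_ix_i$.

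Let $x_i$ be zero with probability $1-\delta$ and follow a centered law $Q$ otherwise. For each real $\zeta$, the polynomial $\delta\mapsto\mathbb E\sin(\zeta Y)$ vanishes identically. Its constant coefficient shows that $\xi$ is symmetric. Its linear coefficient gives
$$
\int\chi\,dQ=0,\qquad\chi(x)=\sum_i\mathbb E\sin(\zeta\xi+\zeta V_ix).
$$
Taking $Q$ on two points $\{-y,x\}$ gives $\chi(x)/x=\chi(-y)/(-y)$ for all $x,y\in(0,H]$. So $\chi$ is linear on $[-H,H]$, and so is its odd part $\sum_i\mathbb E[\cos(\zeta\xi)\sin(\zeta V_ix)]$. Differentiating twice gives
$$
\sum_i\mathbb E\big[\cos(\zeta\xi)\,V_i^2\sin(\zeta V_ix)\big]=0,\qquad|x|\le H. \tag{12}
$$

For a separable rule, put $\Omega_*=\sup\{\zeta>0:\mathbb E\cos(\zeta\xi)\ne0\}\in(0,\infty]$. The factor involving $\xi$ separates, so
$$
\mathbb E\sin(sV_1)=s\,\mathbb EV_1,\qquad\mathbb E[V_1^2\sin(sV_1)]=0\qquad\text{for }0\le s<\Omega_*H. \tag{13}
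$$
An unbiased rule has $\mathbb EV_1=L$. The first identity rules out $V_1\ge0$, since $\sin y<y$ for $y>0$. It also forces $\Omega_*<\infty$, so $\xi$ is not identically zero. This proves (i).

**Lower bounds.** Put $D_i=V_i-\widehat T_i$ and $\bar d=B^{-1}\sum_i\mathbb ED_i^2$. Taking $x_i=\pm H$ with equal probabilities gives
$$
\mathcal E\ge BH^2\bar d+\mathbb E\xi^2. \tag{14}
$$
We may restrict to subsequences on which $\mathcal E=O(B^{2/3})$, so $\bar d\to0$. Dropping the index $i$, write
$$
V^2\sin(sV)-\widehat T^2\sin(s\widehat T)=(D^2+2D\widehat T)\sin(sV)+\widehat T^2\{\sin(sV)-\sin(s\widehat T)\}.
$$
For $s\ge0$, use $|\sin(sV)|\le\min\{1,s(U+|D|)\}$ and $|\sin y-y|\le|y|^3/6$ to obtain
$$
|V^2\sin(sV)-s\widehat T^3|\le(1+2sU)D^2+3sU^2|D|+s^3U^5/6. \tag{15}
$$

For a separable rule, Eqs. (13) and (15) give, for $0<s<\Omega_*H$,
$$
\tau\le(1+2sU)\,\bar d/s+3U^2\sqrt{\bar d}+s^2U^5/6.
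$$
Since $\bar d\to0$, this fails for every sufficiently small fixed $s$ once $B$ is large. Hence $\Omega_*\to0$, and letting $s\uparrow\Omega_*H$ gives $\bar d\ge(1-o(1))\tau H\Omega_*$. Eq. (14) and Lemma A.2(b) now give
$$
\mathcal E\ge(1-o(1))B\tau H^3\Omega_*+\pi^2/\Omega_*^2.
$$
The minimum of $Ax+\pi^2/x^2$ over $x>0$ is $3(\pi A/2)^{2/3}$. This proves (ii).

For a general rule, put $\sigma=\max\{(\mathbb E\xi^2)^{1/2},B^{1/4}\}$. Take $\zeta=1/\sigma$ and $x=H$ in Eq. (12), so that $s=H/\sigma\to0$. We have $\mathbb E\cos(\zeta\xi)\ge1/2$. The $\widehat T_i$ are i.i.d., so $\mathbb E|B^{-1}\sum_i\widehat T_i^3-\tau|\le U^3B^{-1/2}$. Eqs. (12) and (15) therefore give $\tau/2-o(1)\le(1+o(1))\bar d/s$. By Eq. (14),
$$
\mathcal E\ge(1-o(1))\frac{B\tau H^3}{2\sigma}+\sigma^2-B^{1/2}.
$$
Minimizing over $\sigma$ proves (iii). ∎

## D. One-Step Bias Without Added Noise

We compare ordinary and signed IPW under the scalar update in Eq. (11).

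**Proposition D.1 (Truncation can reverse the step).** *Let $m\ge3$ and $\epsilon=0$. For every large $B$, there is an instance with deterministic token gradients, bounded by one, and $\mu=\Theta(1/B)>0$ such that*
$$
\mathbb EF_c(\widehat G)=-\Theta(B^{-1/2})\qquad\text{at }q=\operatorname{Var}\widehat G.
$$

*Proof.* Let every rollout have length $L$. Set $h_{i,t}=\delta-1$ in the first block, $h_{i,t}=1$ in the last, and zero elsewhere, with $\delta=\gamma(m-2)/B$ for a fixed $\gamma>0$. Then $\mu=K\delta$ and $X_i=K(\delta+mJ_i-1)$, where $J_i\sim\operatorname{Bernoulli}(1/m)$.

The skewness of $X_i$ is $s=(m-2)/\sqrt{m-1}$, and $\widehat G/\sqrt q$ has mean $\gamma s/\sqrt B$. The update is a positive constant times $F(\widehat G/\sqrt q)$, where $F(y)=y/\sqrt{\beta_2/(1-\beta_2)+y^2}$. Every derivative of $F$ is bounded.

Replace the standardized summands by Gaussians one at a time, expanding to third order. Each replacement contributes $\frac16sB^{-3/2}\mathbb EF'''(R)+O(B^{-2})$, where $R$ is the remaining hybrid sum. The same replacement applied to $F'''$ gives $\mathbb EF'''(R)=\mathbb EF'''(Z)+O(B^{-1/2})$ for a standard Gaussian $Z$. Thus
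$$
\mathbb EF(\widehat G/\sqrt q)=\frac{s}{\sqrt B}\left\{\gamma\,\mathbb EF'(Z)+\tfrac16\mathbb EF'''(Z)\right\}+O(B^{-1}).
$$
Gaussian integration by parts gives $\mathbb EF'''(Z)=\operatorname{Cov}(F'(Z),Z^2)$. This is negative because $F'$ is strictly decreasing in $|y|$. Any sufficiently small $\gamma$ proves the claim. ∎

**Proposition D.2 (Multipliers alone).** *Let $|h_{i,t}|\le H$, $\epsilon\ge0$, and $r=\sqrt{c/(2\nu)}$. For some $P>0$,*
$$
\Big|\mathbb EF_c\Big(\sum_iW_iX_i\Big)-P\mu\Big|\le\frac{5BH^3\tau}{4\sqrt\nu\,r^3\sinh(\omega r/H)}.
$$

*Proof.* On $|\operatorname{Im}y|\le r$, we have $\operatorname{Re}(c+\nu y^2)\ge c/2$, so $F_c$ is holomorphic near this strip. Moreover,
$$
|c+\nu y^2|^2=c^2+2c\nu\operatorname{Re}(y^2)+\nu^2|y|^4\ge\nu^2|y|^4.
$$
The square root has positive real part, so $|F_c|\le\nu^{-1/2}$ on the strip.

Apply Lemma A.1(b) to the $i$th term of Eq. (8), with strip half-width $r/(H\widehat T_i)$ and $u^2<5/4$. The product of this half-width with $a_i$ is $\omega r/H$. Summing the errors and using $\mathbb E\widehat T_i^3\le\tau$ gives the bound, with $P=\sum_i\mathbb EF_c'(R_i)>0$. ∎

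When $q$ is proportional to $B$, the width $r$ is proportional to $\sqrt B$, which gives the rate stated in Section 3.2.
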